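# Towards Watermarks That Resist Both Fine-tuning and All Linear Edits of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2025) make a watermark invariant to gradient descent by placing a fixed low-pass filter before a trainable one. When this invariance is exact, the watermark lies in weights that the network does not use, so a linear edit overwrites it at no cost. This paper asks whether a different fixed filter can protect a watermark from fine-tuning and from every function-preserving linear edit at once. We answer the question for all modules with two trainable linear layers. Such a watermark exists if and only if the module has a block built from at least ten Hurwitz–Radon matrices that no edit can write into from outside. It then also survives heavy-ball momentum and weight decay. The smallest example parametrizes a 3×3 kernel and its bias by 64 weights.

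## 1 Introduction

A watermark embedded in the parameters of a neural network has to outlast two kinds of change. A thief can fine-tune the network on new data. A thief can also rewrite the parameters without changing the function, which requires no data. Scaling, permuting or rotating hidden channels and scrambling unused weights are all rewritings of this kind, and each is a linear map of the parameters.

Tang et al. (2025) gave an exact guarantee against fine-tuning. Their module applies a fixed low-pass filter and then a trainable convolution. If only the zero frequency passes, certain frequency components of the kernel are unchanged by any gradient step. However, the output then depends only on the sum of the kernel's entries, while the watermark depends only on its zero-mean part. A linear map of that part overwrites the watermark and leaves every output unchanged.

This raises a question about the module. *Is there any fixed filter for which some quantity is invariant both to gradient steps and to all linear edits that preserve the function?*

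We show that there is. The filter must act isometrically, so that the matrix of each gradient step lies in a small Jordan algebra. Fine-tuning and edits together then generate a group whose orbits are far smaller than the parameter space.

This study makes three contributions. (1) We construct a watermark that is exactly invariant to any interleaving of linear edits with SGD runs, including heavy-ball momentum and weight decay. It can be embedded in any given filter. (2) We prove that a block with p weights can hold p − O(log² p) dimensions of such information. (3) We determine exactly which two-layer modules carry such a watermark, with a sharp threshold at ten effective weights.

## 2 Related Work

Zeng et al. (2023) and Fernandez et al. (2024) used the symmetries of transformers to fingerprint or watermark them, and tested fine-tuning empirically. Bansal et al. (2022) certified watermarks within a ball of parameter changes. Our guarantee places no bound on the distance travelled.

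Conservation laws of gradient flow have been classified for several architectures (Marcotte et al., 2023, 2025), but finite steps usually break them (Kunin et al., 2021). The closest work is that of Yi and You (2026), who give complete lists of the laws that survive finite steps in linear chains, ReLU networks and transformers, under conditions on widths and weights. These lists consist of unused weights and certain subspaces of wide hidden layers. Unused weights can be overwritten, and the subspaces move under a change of hidden basis. We treat arbitrary weight sharing in two layers and find invariants of a third kind. We know of no earlier finite-step invariant that is fixed by all linear symmetries.

Our algebraic tools are classical. The manifold Σ below is a focal manifold of the isoparametric families of Ferus, Karcher and Münzner (1981). Our threshold parallels their study of which families are homogeneous, and we borrow their use of common eigenvectors of fourfold products. Clifford systems are likewise the exceptional building blocks in a classification of foliations by Mendes and Radeschi (2020). Our momentum argument uses the closure of Jordan algebras under inversion (see Bik et al., 2021).

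## 3 Method

### 3.1 Preliminaries: fine-tuning and edits as linear maps

A *two-layer module* has trainable weights θ = (u, v) ∈ ℝᵖ and fixed matrices E₁, …, E_m. The rest of the network, which is arbitrary, sees θ only through the *effective weights*

$$W_j(\theta)=u^\top E_jv,\qquad j=1,\dots,m.$$

For example, let v be a 1×1 convolution from one channel to many. Follow it by a fixed convolution with matrix taps E_j, and then by a 1×1 convolution u back to one channel. The result is the convolution with taps W_j. Define

$$S(g)=\begin{pmatrix}0&\sum_jg_jE_j\\ \sum_jg_jE_j^\top&0\end{pmatrix},\qquad \Gamma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$

Then g·W(θ) = ½θᵀS(g)θ. With g = ∂Loss/∂W, a gradient step is θ ↦ (I − ηS(g))θ.

**Linear edits.** A *linear edit* is an invertible matrix A such that W(Aθ) = cW(θ) for all θ and some constant c ≠ 0. The constant allows for scaling that is undone in the next layer. Equivalently,

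$$S(g)A=cA^{-\top}S(g)\quad\text{for all }g.\tag{1}$$

**Definition 3.1.** A *watermark* is a continuous real function h on a dense open set Ω ⊂ ℝᵖ that is not locally constant and satisfies h(Aθ) = h(θ) whenever θ, Aθ ∈ Ω. Here A ranges over all linear edits and all steps I + S(g) with g in some neighborhood of 0.

**Blocks.** The matrices Γ and S(g) are symmetric, so ℝᵖ is an orthogonal sum of minimal nonzero subspaces invariant under all of them. Fix such a decomposition and call its summands *blocks*. Let P_B be the orthogonal projector onto a block B, and let θ_B = P_Bθ.

- B is *Clifford* if S(g)² = β(g)I on B for a nonzero quadratic form β. Its *rank* n is the rank of β.
- B is *sealed* if P_BA = P_BAP_B for every linear edit A.

The basic example is the *standard module* of rank n. It takes m = n square matrices of the least possible size that satisfy the Hurwitz–Radon relations

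$$E_i^\top E_j+E_j^\top E_i=2\delta_{ij}I.$$

This size is d(n), where d(1), …, d(8) = 1, 2, 4, 4, 8, 8, 8, 8 and d(n+8) = 16d(n). The standard module consists of one Clifford block, which is therefore sealed.

### 3.2 Invariants of a Clifford block

Let B be a Clifford block of rank n. On B, put γ₀ = Γ and γ_j = S(g_j), where g₁, …, g_n are β-orthonormal. These symmetric matrices satisfy

$$\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}I.\tag{2}$$

Let d = d(n), and let ρ be the largest integer with d(ρ) = d. By Lemma A.1, B has dimension 2d, and the list extends to γ₀, …, γ_ρ satisfying (2). Let 𝒱 be their span. For x ∈ B define

$$\Pi(x)=\|x\|^2I+\sum_{a=0}^{\rho}(x^\top\gamma_ax)\gamma_a .$$

On the set Ω_B where Π(x) is positive definite, put

$$\hat x=\Pi(x)^{-1/2}x.$$

We will show that x̂ lies in Σ = {x : Π(x) = I}. The compact group 𝒦 = {O orthogonal : O𝒱Oᵀ = 𝒱} acts on Σ. We call the orbit 𝒦x̂ the *mark* of x.

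**Theorem 3.2** (**Invariance to edits and fine-tuning**, proven in Appendix A.1). *Let B be a sealed Clifford block of rank n ≥ 10. Then Ω_B is open and dense in B, and the following hold.*

*(a) If θ_B ∈ Ω_B and A is a linear edit, then (Aθ)_B lies in Ω_B and has the same mark as θ_B.*

*(b) Consider any run*

$$\theta_{t+1}=(1-\lambda_t)\theta_t-\eta_tS(g_t)\theta_t+\mu_t(\theta_t-\theta_{t-1}),\qquad\theta_{-1}=\theta_0,$$

*with arbitrary real λ_t, η_t, μ_t and arbitrary vectors g_t. The mark of (θ_t)_B is constant as long as these vectors stay in Ω_B. If β(g_t) ≠ 0 and the other quantities are fixed, at most two values of η_t lead out of Ω_B.*

Part (b) covers SGD with heavy-ball momentum, weight decay and any learning-rate schedule. Edits and runs may be interleaved freely, with each run starting from zero momentum.

**Theorem 3.3** (**Capacity of the mark**, proven in Appendix A.2). *For n ≥ 10, Σ is a connected manifold on which 𝒦 is not transitive. More precisely:*

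*(a) Every orbit has codimension at least* $2d-\binom{\rho+2}{2}-4=2d-O(\log^2d)$ *in Σ. This bound is positive for n ≥ 11.*

*(b) For n = 10, where d = 32 and ρ = 10, the polynomial*

$$\phi(x)=\sum_{0\le a<b<c<e\le10}(x^\top\gamma_a\gamma_b\gamma_c\gamma_ex)^2$$

*is 𝒦-invariant and takes every value in [8, 10] on Σ.*

### 3.3 Which modules carry a watermark

**Theorem 3.4** (**Classification**, proven in Appendix A.3). *A two-layer module has a watermark if and only if it has a sealed Clifford block of rank at least 10.*

In particular, a watermark requires at least 10 effective weights and 64 trainable weights. The standard module of rank 10 attains both bounds. No choice of pass band can substitute for the Hurwitz–Radon structure.

**Corollary 3.5** (**Band-pass filters do not suffice**, proven in Appendix A.4). *Let Λ keep an arbitrary set of frequencies of a real input. Let **U** and **V** be trainable bias-free convolutions with circular padding and stride one, of any kernel sizes and channel numbers. The module **X** ↦ **V** ⊗ (**U** ⊗ Λ(**X**)), where ⊗ denotes convolution, has no watermark.*

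### 3.4 Embedding and detecting the watermark

**Proposition 3.6** (**Embedding**, proven in Appendix A.5). *In the standard module of rank n ≥ 10, let w ∈ ℝⁿ, x ∈ Σ and s² > ‖w‖. Then*

$$\theta=(sI+S(w)/s)\,x\tag{3}$$

*has effective weights w and mark 𝒦x. In a larger module, a Clifford block B is sealed whenever some nonzero effective weight depends on θ_B alone.*

**Watermark module.** Take a trained 3×3 convolutional layer. Give each pair of an input channel and an output channel its own block of rank 10. Nine effective weights form the kernel, and the tenth is a summand of the output channel's bias. Draw a key x ∈ Σ for each block and apply (3).

The function of the layer is unchanged, and all blocks are sealed. Since the vectors γ_jθ_B are orthogonal and have norm ‖θ_B‖, a gradient step changes the block's effective weights by −η‖θ_B‖²g + O(η²). To first order, the kernel therefore trains as usual with a rescaled learning rate.

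**Detection.** The owner evaluates φ at the normalized weights x̂ of each block. Scaling a filter preserves these numbers, and permuting filters permutes them. Because φ is a nonconstant polynomial on the connected analytic manifold Σ, a key drawn from a density on Σ matches a given value with probability zero.

### 3.5 Attacks that remain

Nonlinear edits remove the mark. An attacker can compute w = W(θ) and apply (3) with a new key. Some limitation of this kind is unavoidable, since the gradient of any smooth conservation law generates a function-preserving flow that changes it (Nguyen and Montúfar, 2026).

Our results assume exact arithmetic, and the mark becomes ill-conditioned near the boundary of Ω_B. We make no claim for Adam or Nesterov momentum, and we report no experiments.

## 4 Conclusion

A quantity that survives finite gradient steps need not be removable by a linear edit of the weights. Replacing the low-pass filter by a Hurwitz–Radon filter gives a watermark that resists both attacks and leaves the effective kernel unrestricted. Among two-layer modules, this is the only mechanism, and it requires rank at least ten.

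## A Proofs

A *Clifford system* is a list of symmetric matrices satisfying (2). It is *irreducible* if it has no proper nonzero invariant subspace. A symmetric matrix that commutes with an irreducible system is scalar, because its eigenspaces are invariant. The following lemma is used throughout.

**Lemma A.1.** *(a) For every n ≥ 1 there is an irreducible Clifford system γ₀, …, γ_n. It acts in dimension 2d(n), and it is unique up to orthogonal conjugation and the sign of γ₀.*

*(b) It extends to a system γ₀, …, γ_ρ on the same space. No nonzero symmetric matrix anticommutes with all of γ₀, …, γ_ρ.*

*(c) The symmetric matrices that anticommute with γ₁, …, γ_n form the space 𝒳 = span(γ₀, γ_{n+1}, …, γ_ρ).*

*Proof.* Part (a) is the classical classification; see Ferus, Karcher and Münzner (1981, §3).

For (b), take an irreducible system with ρ + 1 members. Its first n + 1 members act in the least possible dimension, so they are irreducible. Uniqueness now gives the extension. If C ≠ 0 were symmetric and anticommuted with every γ_a, then C² would be a positive scalar. A multiple of C would extend the system again, contradicting d(ρ+1) > d.

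For (c), let X be symmetric and anticommute with γ₁, …, γ_n. For a ∈ {0, n+1, …, ρ}, the symmetric matrix Xγ_a + γ_aX commutes with the irreducible system γ_a, γ₁, …, γ_n. It therefore equals 2t_aI for some t_a. Then X − ∑t_aγ_a anticommutes with the whole system and vanishes by (b). ∎

In coordinates x = (u, v) along the eigenspaces of γ₀, each γ_a with a ≥ 1 has the form (u, v) ↦ (G_av, G_aᵀu). By (2), the vectors G₁v, …, G_ρv are orthogonal and have norm ‖v‖. The same holds for the vectors G_aᵀu, with norm ‖u‖. The formula for d(n) also gives ρ ≤ 2log₂d + 2.

### A.1 Proof of Theorem 3.2

**A group that preserves the mark.** All matrices in this paragraph act on B. Let 𝒥 = ℝI + 𝒱. Elements of 𝒱 have scalar squares. Hence 𝒥 contains the inverses, positive square roots and exponentials of its elements whenever they exist. It is closed under R∘J = RJ + JR, so it also contains

$$RJR=\tfrac12\big(R\circ(R\circ J)-R^2\circ J\big).$$

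Thus the group ℋ = {A invertible : A𝒥Aᵀ = 𝒥} contains all invertible elements of 𝒥. Inverting AJAᵀ for invertible J ∈ 𝒥 shows that A⁻ᵀ ∈ ℋ whenever A ∈ ℋ. So ℋ is closed under transposition. Its orthogonal elements form 𝒦, because 𝒱 is the traceless part of 𝒥.

The matrix Π(x) is the unique element of 𝒥 with tr(Π(x)J) = 2d·xᵀJx for all J ∈ 𝒥. Consequently,

$$\Pi(Ax)=A\,\Pi(x)A^\top\qquad(A\in\mathcal H).\tag{4}$$

By continuity, (4) also holds for singular A ∈ 𝒥. Equation (4) shows that ℋ preserves Ω_B and that Π(x̂) = I. For A ∈ ℋ, writing Π = Π(x), we have

$$\widehat{Ax}=O\hat x,\qquad O=(A\Pi A^\top)^{-1/2}A\,\Pi^{1/2}.$$

Here O ∈ ℋ and OOᵀ = I, so O ∈ 𝒦. Hence ℋ preserves the mark.

**Density.** Put q_a = xᵀγ_ax. The eigenvalues of Π(x) are ‖x‖² ± ‖q‖. They are nonnegative, because

$$\|q\|^2=x^\top\Big(\sum_aq_a\gamma_a\Big)x\le\|q\|\,\|x\|^2.$$

So Ω_B is the set where the polynomial ‖x‖⁴ − ‖q‖² is nonzero. This polynomial equals 1 on

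$$\Sigma=\{(u,v):\|u\|^2=\|v\|^2=\tfrac12,\ u\perp G_1v,\dots,G_\rho v\}.\tag{5}$$

Since d ≥ 32, we have d ≥ ρ + 2, so Σ is nonempty. Thus Ω_B is open and dense.

**Part (a).** Both A and A⁻¹ are edits, and B is sealed. So A_B = P_BAP_B is invertible on B with inverse P_BA⁻¹P_B, and (Aθ)_B = A_Bθ_B. Compressing (1) to B gives A_Bᵀγ_jA_B = cγ_j for 1 ≤ j ≤ n.

It suffices to show that A_B ∈ ℋ. After multiplying by a scalar, and by γ₀ if c < 0, we may assume c = 1. Inverting the relation gives A_Bγ_jA_Bᵀ = γ_j as well. Hence N = A_BᵀA_B satisfies γ_jNγ_j = N⁻¹, and X = ½ log N anticommutes with γ₁, …, γ_n. By Lemma A.1(c), X ∈ 𝒳, so e^X ∈ 𝒥.

The orthogonal matrix O = A_Be^{−X} commutes with γ₁, …, γ_n. It therefore normalizes 𝒳, and so it normalizes 𝒱. Thus A_B = Oe^X ∈ ℋ.

**Part (b).** Put x_t = (θ_t)_B and R₀ = I. Suppose that x_t = R_tx_{t−1} ∈ Ω_B with R_t ∈ 𝒥 invertible. Then x_{t+1} = R_{t+1}x_t, where

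$$R_{t+1}=(1-\lambda_t+\mu_t)I-\eta_tS(g_t)|_B-\mu_tR_t^{-1}\in\mathcal J.$$

By (4), x_{t+1} ∈ Ω_B exactly when R_{t+1} is invertible. In that case R_{t+1} ∈ ℋ, so the mark is preserved and the induction continues.

Finally, αI + ∑z_aγ_a is singular exactly when α² = ‖z‖². For R_{t+1}, this is a quadratic equation in η_t with leading coefficient β(g_t). ∎

### A.2 Proof of Theorem 3.3

By (5), Σ is a bundle of spheres of dimension d − ρ − 1 ≥ 1 over a sphere of dimension d − 1. It is therefore connected and has dimension 2d − ρ − 2.

**Part (a).** Conjugation maps 𝒦 into the orthogonal group of 𝒱. Its kernel consists of the orthogonal matrices that commute with an irreducible system. By Schur's lemma and Frobenius' theorem, this kernel has dimension at most 3. Hence dim 𝒦 ≤ $\binom{\rho+1}{2}$ + 3, which gives the stated codimension.

If n ≥ 11, then d = 2ᵏ with k ≥ 6, and ρ ≤ 2k + 2. The codimension is then at least 2ᵏ⁺¹ − (k+2)(2k+3) − 4, which is positive.

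**Part (b).** For L ⊂ {0, …, 10}, let γ_L be the product of the γ_a with a ∈ L, in increasing order. Antisymmetrizing (V₁, …, V₄) ↦ xᵀV₁V₂V₃V₄x gives a 4-form on 𝒱 whose squared norm is φ(x). Since 𝒦 acts on 𝒱 by isometries, φ is invariant.

If |L| = 4, then γ_L is a symmetric involution, and for every set L′,

$$\gamma_L\gamma_{L'}=(-1)^{|L\cap L'|}\gamma_{L'}\gamma_L.$$

Let 𝒟 be a family of 4-sets with pairwise even intersections, and let x be a common unit eigenvector of the γ_L with L ∈ 𝒟. Then xᵀγ_{L′}x = 0 whenever L′ meets some member of 𝒟 in an odd number of points. This has two consequences:

- xᵀγ_ax = 0 for every index a covered by 𝒟.
- If every 4-set that meets all members of 𝒟 evenly belongs to 𝒟, then φ(x) = |𝒟|.

*A point with φ = 8.* Let 𝒟 consist of {7, 8, 9, 10} and the seven complements of lines in a Fano plane on {0, …, 6}. The subsets of the plane that meet all seven complements evenly form the Hamming code. They are the empty set, the lines, the complements of lines, and the plane. A 4-set that meets all members of 𝒟 evenly has an even number of points in the plane, so it belongs to 𝒟. Every index is covered. Hence x ∈ Σ and φ(x) = 8.

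*A point with φ = 10.* Split {0, …, 9} into five pairs, and let 𝒟 consist of the ten unions of two pairs. A set that meets all of them evenly meets the five pairs with the same parity. For a 4-set this parity is even, so the set belongs to 𝒟.

Only the index 10 is uncovered. Let y be a common unit eigenvector of γ₁₀ and the γ_L with L ∈ 𝒟. Let T contain one index from each pair. Then γ_T commutes with these γ_L and anticommutes with γ₁₀. So x = (y + γ_Ty)/√2 is a common unit eigenvector of the γ_L with xᵀγ₁₀x = 0. Hence x ∈ Σ and φ(x) = 10.

Connectedness of Σ gives all intermediate values. ∎

### A.3 Proof of Theorem 3.4

Suppose that B is a sealed Clifford block of rank at least 10. Fix x₀ ∈ Σ, and for θ_B ∈ Ω_B let h(θ) be the distance from $\widehat{\theta_B}$ to 𝒦x₀. This function is invariant by Theorem 3.2. By Theorem 3.3, it is nonconstant on the connected set Σ. So h is a watermark.

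Conversely, suppose that no such block exists. Let h be continuous on a dense open set Ω and invariant as in Definition 3.1. We show that h is locally constant. Below, *generic* means outside a proper algebraic subset. A spanning condition on finitely many vectors that are linear in θ holds generically as soon as it holds at one point.

**Step 1: reduction to a Lie algebra.** Let 𝒢 be the set of invertible A with h∘A = h on Ω ∩ A⁻¹Ω. By continuity and density, 𝒢 is a closed subgroup of GL_p(ℝ). Its Lie algebra 𝔤 contains:

- the identity I, since nonzero scalars are edits;
- every Z with ZᵀS(g) + S(g)Z = 0 for all g, since e^{tZ} is then an edit;
- every power of S = S(g), since (I + tS)⁻¹S ∈ 𝔤 for small t, and we may take Taylor coefficients.

It suffices to prove that 𝔤θ = ℝᵖ for generic θ. The set of such θ has finitely many components (Whitney, 1957), and each lies in one orbit. So h takes finitely many values on a dense subset of Ω, and it is therefore locally constant.

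For a block B, let 𝔩_B = {X ∈ 𝔤 : X = P_BXP_B}. It contains Γ_B = ΓP_B, by the second item. If T is an odd polynomial in S(g), then

$$4TP_B=[\Gamma_B,[\Gamma_B,T]]\in\mathfrak l_B.$$

For a Clifford block, this identity and the second item show that 𝔩_B contains all of γ₀, …, γ_ρ. It therefore contains (I ± γ₀)γ_a for a ≥ 1, and hence the maps

$$(u,v)\mapsto(G_av,0),\qquad(u,v)\mapsto(0,G_a^\top u).\tag{6}$$

Call B *free* if 𝔩_Bx = B for generic x ∈ B. A block on which every S(g) vanishes is a line, and Γ_B makes it free. A Clifford block of rank at most 8 has ρ = d, so it is free by (6).

**Step 2: all other non-Clifford blocks are free.** Restrict all matrices to such a block B, and write 𝔩 = 𝔩_B. Choose S = S(g) such that S² is not scalar. Let P project onto the eigenspace of its largest eigenvalue s² > 0.

The projector P is the restriction of a polynomial in S(g), so [P, 𝔩] ⊂ 𝔩. Also T = PS lies in 𝔩, and so does [T, [T, Γ]] = 4s²PΓ. Hence the projectors

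$$P_1=\tfrac12P(I+\Gamma),\qquad P_2=\tfrac12P(I-\Gamma),\qquad P_3=I-P$$

normalize 𝔩. All three are nonzero, because T exchanges the ranges of P₁ and P₂, and P ≠ I. Decomposing under the commuting maps [P_k, ·] gives P_i𝔩P_j ⊂ 𝔩 for i ≠ j.

For all i and j, put 𝔩_{ij} = {X ∈ 𝔩 : X = P_iXP_j}. Let 𝒜 be the associative algebra generated by these spaces and the P_i. Every S′ = S(g′) has P₁S′P₁ = P₂S′P₂ = 0. So P₃S′P₃ ∈ 𝔩, and S′ ∈ 𝒜. Also P₃Γ = Γ − PΓ ∈ 𝔩, so Γ = P₁ − P₂ + P₃Γ ∈ 𝒜. By minimality of B, we have 𝒜x = B for every x ≠ 0.

We claim that

$$P_i\mathcal AP_k\mathcal AP_j\subset\mathfrak l\qquad(i,j,k\text{ distinct}).\tag{7}$$

The left side is spanned by products of elements of the 𝔩_{ab} along index sequences that run from i to j and contain all three indices. If a ≠ c, then 𝔩_{ab}𝔩_{bc} ⊂ 𝔩_{ac}, because the product equals the bracket. So we may delete any interior index whose two neighbors differ.

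First use this rule to remove all consecutive repetitions. If at least four entries remain, the sequence or its reverse contains consecutive entries y, a, b, c with a, b, c distinct.

- If b occurs elsewhere in the sequence, delete this b.
- Otherwise y = c. Since the two ends differ, the sequence extends beyond c, a, b, c, and the adjacent entry must be a. Delete the a between c and b.

Each deletion keeps all three indices and creates no repetition. We reach i, k, j, and one more deletion proves (7).

If every P_jx is nonzero, then P_i𝒜P_k𝒜P_jx = P_iB. By (7), 𝔩x = B.

**Step 3: Clifford blocks of rank at least 9.** Let F be the sum of the blocks treated so far. Group the remaining blocks by their form β, and call the sum of one group a *class*. Call X ∈ 𝔤 *adapted* to a class 𝒞 if its range lies in 𝒞 ⊕ F.

Generically F ⊂ 𝔤θ. It therefore suffices to find, for each class 𝒞, one θ at which the 𝒞-components of the vectors Xθ, with X adapted, span 𝒞.

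Choose g at which the forms of different classes take different values. A suitable polynomial in S(g)² gives an adapted element Q that is the identity on 𝒞 and zero on the other classes. By our hypothesis, one of three cases occurs.

*Case 1: 𝒞 is a single block of rank 9.* By Lemma A.1(a), we may take G₁, …, G₉ to be an irreducible Clifford system on ℝ¹⁶. Let H₊ and H₋ be the eight-dimensional eigenspaces of G₉ for +1 and −1. Take θ = (u, v) with u, v ∈ H₊ orthonormal.

The maps (6) give H₋ ⊕ H₋ and the vectors (v, 0) and (0, u). The elements Q and γ₀ give (u, 0) and (0, v). The products G_aG_b with a < b ≤ 8 span a copy of the simple Lie algebra 𝔰𝔬(8). It acts nontrivially on H₊, so by dimension it acts as all of 𝔰𝔬(H₊). The brackets [γ_a, γ_b] therefore give (Ru, Rv) for every R ∈ 𝔰𝔬(H₊). Together these vectors span 𝒞.

*Case 2: 𝒞 is a single block B that is not sealed.* There are an edit A and a block B′ ≠ B with X = P_BAP_{B′} ≠ 0. Put Y = cP_BA⁻ᵀP_{B′}. By (1), S(g)X = YS(g) for all g. Hence Z = X − Yᵀ satisfies ZᵀS(g) + S(g)Z = 0, so Z ∈ 𝔤.

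If B′ ⊂ F, then Z is adapted. Otherwise [Q, Z] = X + Yᵀ, so X ∈ 𝔤, and we replace Z by the adapted element X.

Now take iterated brackets of Z with the γ_a of B. They are adapted, and their B-components at θ are γ_{a₁}⋯γ_{a_k}Xθ. By irreducibility, these span B whenever Xθ ≠ 0.

*Case 3: 𝒞 has at least two blocks.* By Lemma A.1(a), we can identify them isometrically with copies of one space B, so that each S(g) acts in the same way on every copy. For a word w = γ_{a₁}⋯γ_{a_k} with indices in {0, …, ρ}, put w̃ = (−1)ᵏw. On the first and the i-th copies, consider

$$Z_w=\begin{pmatrix}0&w\\-\tilde w^\top&0\end{pmatrix}.$$

For the empty word, Z_I is skew and commutes with every S(g), so Z_I ∈ 𝔤. Since [diag(γ_a, 0), Z_w] = Z_{γ_aw}, every Z_w lies in 𝔤. So does

$$[Z_I,Z_w]=\operatorname{diag}(w-\tilde w^\top,\ \tilde w^\top-w).$$

Take θ = (x, 0, …, 0) with x ≠ 0. The vectors Z_wθ span every copy but the first. It remains to show that the vectors (w − w̃ᵀ)x span B. Let ξ be orthogonal to all of them, so that

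$$\xi^\top wx=x^\top\tilde w\,\xi.\tag{8}$$

Extend w ↦ w̃ and (8) linearly to formal combinations of words. If wx = 0, then (8) gives xᵀw̃′w̃ξ = ξᵀw′wx = 0 for every word w′. By irreducibility, w̃ξ = 0. So C(wx) = w̃ξ defines a linear map C on B. It anticommutes with every γ_a, and Cx = ξ.

Equation (8) also gives Cᵀx = ξ. The kernel of C − Cᵀ is invariant under every γ_a and contains x, so C is symmetric. By Lemma A.1(b), C = 0, and hence ξ = 0.

Thus 𝔤θ = ℝᵖ generically, which completes the proof. ∎

### A.4 Proof of Corollary 3.5

At each frequency ω, a circular convolution acts as multiplication by a matrix of frequency components (Tang et al., 2023). The effective weights are therefore the real and imaginary parts of the entries of $\mathcal F^{(\omega)}_{\mathbf V}\mathcal F^{(\omega)}_{\mathbf U}$, for ω in the pass band.

The weights entering and leaving one hidden channel span a subspace invariant under Γ and every S(g). Choose the blocks inside these subspaces. On each subspace, E_j is the real or imaginary part of a complex matrix of rank at most one. So S(e_j) has rank at most 4 there, where e_j is the j-th coordinate vector.

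On a Clifford block, some S(e_j) is invertible. Hence 2d(n) ≤ 4 and n ≤ 2, and Theorem 3.4 applies. ∎

### A.5 Proof of Proposition 3.6

Take γ_j = S(e_j). The matrix R = sI + S(w)/s lies in 𝒥, and it is invertible because s² > ‖w‖. By Appendix A.1, Rx has mark 𝒦x. By (2),

$$R\gamma_jR=2w_jI+s^2\gamma_j+s^{-2}\big(2w_jS(w)-\|w\|^2\gamma_j\big).$$

Since x ∈ Σ, we have ‖x‖ = 1 and xᵀVx = 0 for all V ∈ 𝒱. Hence W_j(Rx) = ½xᵀRγ_jRx = w_j.

For the second claim, suppose that W_j ≠ 0 depends on θ_B alone. Then S(e_j) is invertible on B and zero on every other block B′. For any edit A, equation (1) gives

$$S(e_j)P_BAP_{B'}=cP_BA^{-\top}P_{B'}S(e_j)=0.$$

So P_BAP_{B′} = 0 for every B′ ≠ B, and B is sealed. ∎
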